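# Rigidity of Approximate Gradient Descent for Learning Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate gradient descent trains a one-hidden-layer graph neural network (GNN) with a substitute for the derivative of the activation, while the output layer receives its exact gradient. We determine which substitutes leave no teacher network unstable. For Gaussian features, on every graph and for every nonaffine, piecewise smooth Lipschitz activation, the substitute must turn each neuron, in expectation, exactly as the true gradient does, up to a constant factor. Any other substitute, however accurate, is repelled at every step size from some teacher with nearly orthogonal neurons and equal output weights. For smooth activations there is also an unstable teacher with five neurons. The obstruction comes from the exact output gradient. If the same approximation is made in both layers, stability is decided by a sign condition that common activations satisfy, and training converges locally at a linear rate at every width.

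## 1 Introduction

Neural networks are often trained with a backward pass that does not match the forward pass. The usual change is to replace the derivative $\sigma'$ of the activation by a function $\psi$ that is cheaper or smoother. Experiments suggest that the shape of $\psi$ matters little (Zenke and Vogels 2021).

The teacher–student model gives a way to test this belief. Labels are generated by a network with unknown parameters, and training should recover them. Li, Zou, and Zhong (2021) proposed an algorithm of this kind for GNNs. It uses a constant $\psi$, normalizes the hidden weights, and updates the output weights with their exact gradient. Their convergence theorem is stated for any number of hidden neurons, while their experiments use one.

This paper asks what happens with more neurons: *how accurate must $\psi$ be for every teacher to be a stable fixed point of such an algorithm?* We show that no level of accuracy short of exactness is enough. We also show that stability can be restored by making the output gradient inexact too.

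### 1.1 Main Contributions

The first contribution is a rigidity theorem (Theorem 2). It covers node-level and graph-level labels on arbitrary graphs, with or without normalization of the weights. A graph without edges gives an ordinary two-layer network, so the theorem also applies to surrogate-gradient training of such networks.

The second contribution is a repair (Theorem 3). We compute the output update with an antiderivative of $\psi$ in place of $\sigma$, and characterize when the resulting rule has no unstable teacher. For example, ReLU with a sigmoid backward pass has an unstable teacher of width three on every graph. After the repair, every nondegenerate teacher attracts.

The third contribution transfers both results to finite noisy samples (Theorem 4). An explicit teacher in the plane then shows that the convergence theorem of Li, Zou, and Zhong fails at width three.

**Theorem 1 (Main Theorem, Informal).** *If the output layer is trained with its exact gradient, only the true derivative is stable at all teachers. If both layers share one approximation, many others are.*

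### 1.2 Related Work

Omitting $\sigma'$ is provably harmless in several models with one neuron or one filter (Kakade et al. 2011; Goel, Klivans, and Meka 2018; Cao and Gu 2019). For GNNs with several neurons, Zhang et al. (2020) prove recovery using exact gradients.

General substitutes for $\sigma'$ are known as straight-through estimators or surrogate gradients (Bengio, Léonard, and Courville 2013). The closest earlier work is Yin et al. (2019). They also pair an exact output gradient with an approximate hidden gradient, for a single filter with a threshold activation. They prove that two nonconstant surrogates give descent. They also show that the constant surrogate is unstable near a spurious minimizer, where its update does not vanish. Our instability occurs at the teacher itself, where the expected update does vanish, and our result classifies all bounded piecewise continuous surrogates.

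Gygax and Zenke (2024) show by example that a surrogate gradient can have the wrong sign. Eilers, Memmesheimer, and Goedeke (2024) derive a tangent kernel for surrogate training at infinite width. Eamaz (2026) proves that straight-through training fits finite data with wide networks whose hidden weights move little. To our knowledge, no earlier result characterizes the surrogates that are stable at all teachers when both layers are trained.

Several of our tools are borrowed. Hermite expansions of network kernels follow Daniely, Frostig, and Singer (2016). The tensor form of the loss, and the use of a second activation to change its coefficients, appear in Ge, Lee, and Ma (2018). Arjevani and Field (2020) reduce network Hessians by symmetry. Principal minors are a classical test of stability (Quirk and Ruppert 1965). We handle dependent labels with the coloring argument of Janson (2004).

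### 1.3 Notations

The parameters are $\theta=(W,v)$, where $W\in\mathbb R^{d\times k}$ has columns $w_1,\dots,w_k$, called neurons, and $v\in\mathbb R^k$. A direction in parameter space is $\zeta=(\dot W,\dot v)$. Parameter space carries the Euclidean norm. The letter $Z$ denotes a standard Gaussian variable, and $\mathrm{He}_m$ is the $m$-th Hermite polynomial. Constants $c,C>0$ may change from line to line.

## 2 The Graph Neural Network

Node $i$ has a feature $H_i\sim N(0,I_d)$, independently of the other nodes. Its neighborhood $\mathcal N_i$ includes $i$ and has size $d_i$. Graph convolution produces $x_i=d_i^{-1}\sum_{i'\in\mathcal N_i}H_{i'}$.

There are $n$ labels. Label $j$ has a fixed readout $a_j$, which is a probability vector on the nodes. Put

$$
\phi_j(w)=\sum_i a_{ji}\,\sigma(x_i\cdot w),\qquad f_j(\theta)=\sum_{p=1}^k v_p\phi_j(w_p),\qquad y_j=f_j(\theta_*)+\epsilon_j .
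$$

The noises $\epsilon_j$ are centered, have sub-Gaussian norm at most $\nu$, and are independent of each other and of the features.

### 2.1 Node-level GNN (NGNN)

There is one graph, and $a_j$ is the indicator of node $j$.

### 2.2 Graph-level GNN (GGNN)

The graph is a disjoint union of $n$ graphs, and $a_j$ is supported on the $j$-th. This includes reading one node, fixed attention, and averaging. All results below cover both NGNN and GGNN.

### 2.3 Assumptions

**Assumption 1.** $\sigma$ is Lipschitz, continuously differentiable outside a finite set, and not affine.

**Assumption 2.** $\psi$ is bounded and continuous outside a finite set.

Teachers have unit neurons. Any other common length $\beta$ reduces to this case on replacing $\sigma(z)$ and $\psi(z)$ by $\sigma(\beta z)$ and $\psi(\beta z)/\beta$. For ReLU and Leaky ReLU, unequal lengths can be absorbed into $v_*$. A teacher is *nondegenerate* if no two neurons are parallel and no output weight is zero.

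## 3 Algorithm and Main Results

### 3.1 Algorithm Design

Fix an antiderivative $\mu$ of $\psi$ and let $\tilde\phi_j(w)=\sum_i a_{ji}\,\mu(x_i\cdot w)$.

> **Algorithm 1 (Approximate Gradient Descent).** Iterate $\theta_{t+1}=\Pi\big(\theta_t-\alpha\hat F(\theta_t)\big)$, where $\hat F=(g^W,g^v)$ is given by
> $$g^W_p=\frac{v_p}{n}\sum_j\big(f_j(\theta)-y_j\big)\sum_i a_{ji}\,\psi(x_i\cdot w_p)\,x_i,$$
> $$g^v_p=\frac1n\sum_j\big(f_j(\theta)-y_j\big)\cdot\begin{cases}\phi_j(w_p),&\text{standard rule},\\ \tilde\phi_j(w_p),&\text{matched rule}.\end{cases}$$

The map $\Pi$ leaves $v$ unchanged. On $W$ it is one of three *normalizations*:

- the identity;
- column normalization, $w_p\mapsto w_p/\|w_p\|$;
- matrix normalization, $W\mapsto W\|W_*\|/\|W\|$, in the Frobenius or the spectral norm.

For the spectral norm we consider teachers whose top singular value is simple, so that $\Pi$ is smooth near $\theta_*$.

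By Stein's lemma, the preconditioners $\Xi_N$ and $\Xi_G$ of Li, Zou, and Zhong are positive multiples of the identity. Their algorithm is therefore the standard rule with matrix normalization and a constant $\psi>0$.

### 3.2 Convergence Analysis

For families of random variables indexed by the labels, write $\langle g,h\rangle=\frac1n\sum_j\mathbb E[g_jh_j]$. Define

$$
G(\theta)\zeta=\sum_p\big[v_p\,\partial_{\dot w_p}\phi(w_p)+\dot v_p\,\phi(w_p)\big].
$$

Define $\tilde G(\theta)$ by replacing $\phi$ with $\tilde\phi$ in the first term for the standard rule, and in both terms for the matched rule. The expected update $F=\mathbb E\hat F$ satisfies $\zeta\cdot F(\theta)=\langle\tilde G(\theta)\zeta,\,f(\theta)-f(\theta_*)\rangle$. It vanishes at $\theta_*$. By Lemma 1 below it has a derivative $J$ there, given by

$$
\zeta\cdot J\zeta'=\langle\tilde G\zeta,\,G\zeta'\rangle,\qquad G=G(\theta_*),\quad\tilde G=\tilde G(\theta_*).
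$$

Let $Q=D\Pi(\theta_*)$. It projects onto the tangent space $\mathcal T$ of the set of normalized parameters. We call the teacher **unstable** if $QJ$ has an eigenvalue with negative real part. The linearized iteration $Q(I-\alpha J)$ then has an eigenvalue of modulus greater than one for *every* $\alpha>0$.

The graph enters through two kernels. Let $R_{ii'}=|\mathcal N_i\cap\mathcal N_{i'}|/\sqrt{d_id_{i'}}$. For a function $h$, let $\hat h_m(i)=\mathbb E[h(Z/\sqrt{d_i})\,\mathrm{He}_m(Z)]/\sqrt{m!}$. Set

$$
c_m=\frac1n\sum_{j,i,i'}a_{ji}a_{ji'}R_{ii'}^m\,\hat\mu_m(i)\,\hat\sigma_m(i'),\qquad \tilde K(t)=\sum_{m\ge0}c_mt^m. \tag{1}
$$

Define $b_m$ and $K(t)=\sum_m b_mt^m$ in the same way, with $\sigma$ in place of $\mu$.

We call $\psi$ **faithful** if $\tilde K'=\lambda K'$ for some $\lambda\in\mathbb R$. By (2) below, this says that the expected update of each unit neuron, along its sphere, is $\lambda$ times the true gradient.

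### 3.3 Useful Lemmas

**Lemma 1 (Kernels).** *The maps $\phi,\tilde\phi$ are continuously differentiable from $\mathbb R^d\setminus\{0\}$ to $L^2$, and $\sum_m m(b_m+|c_m|)<\infty$. Moreover:*

*(a) For unit vectors $w,w',u$ with $u\perp w$,*

$$
\langle\tilde\phi(w),\phi(w')\rangle=\tilde K(w\cdot w'),\qquad
\langle\partial_u\tilde\phi(w),\phi(w')\rangle=\tilde K'(w\cdot w')\,u\cdot w'. \tag{2}
$$

*If also $u\perp w'$, then $\langle\partial_u\tilde\phi(w),\partial_u\phi(w')\rangle=\tilde K'(w\cdot w')$. The same identities hold without tildes.*

*(b) All $b_m$ are nonnegative, and infinitely many are positive.*

*(c) If $\sigma'$ or $\psi$ is Lipschitz, then $\tilde K'(\cos\delta)=\tilde K'(1)+o(\delta)$ as $\delta\to0$.*

Our unstable teachers have a mirror symmetry. Fix a unit vector $u\in\mathbb R^3$ and write $\bar z=z-2(u\cdot z)u$. A *mirror configuration* of radius $\rho\in(0,1]$ consists of distinct *centers* $z_0,z_1,\bar z_1,\dots,z_q,\bar z_q\in\mathbb R^3$. They have length $\rho$ and pairwise positive inner products, and $z_0\perp u$. The matrix $B$ of the configuration has the following entries, for $1\le l,l'\le q$:

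$$
\begin{aligned}
B_{00}&=\tilde K'(\rho^2), & B_{0l}&=2(u\cdot z_l)\,\tilde K'(z_0\cdot z_l),\\
B_{l0}&=2(u\cdot z_l)\,K'(z_0\cdot z_l), & B_{ll'}&=2\big[K(z_l\cdot z_{l'})-K(z_l\cdot\bar z_{l'})\big].
\end{aligned}
$$

Index $0$ corresponds to moving the central neuron off the mirror. Index $l$ corresponds to shifting output weight from $\bar z_l$ to $z_l$.

**Lemma 2 (Mirror test).** *Use the standard rule with any normalization. Suppose that a mirror configuration has $\det B<0$.*

*(a) Let $\rho=1$. Place a neuron at each center, with output weight $1$ at $z_0$ and $s$ elsewhere. This teacher is unstable for all small $s>0$, in any feature space containing $u$ and the centers.*

*(b) Let $\rho<1$. There is $s_*>0$ such that, for arbitrarily large $k$ and all $d\ge k$, some $W_*$ with unit columns has the following properties. Distinct columns have inner products in $(0,\rho^2]$, and $(W_*,s\mathbf 1)$ is unstable for all $0<s\le s_*$.*

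**Lemma 3 (Negative determinants).**

*(a) Suppose that $\psi$ is not faithful. For every $\rho<1$, some configuration with $q=2$ has $\det B<0$. If $\sigma'$ is Lipschitz, this also holds for $\rho=1$.*

*(b) Suppose that $\sigma$ is ReLU or Leaky ReLU, $\psi$ is Lipschitz, and $\tilde K'(1)>0$. Then some configuration with $\rho=q=1$, lying in a plane that contains $u$, has $\det B<0$. The condition $\tilde K'(1)>0$ holds whenever $\psi>0$.*

The next lemma concerns two families of activations. The first consists of Sigmoid and Tanh. The second consists of ReLU, Leaky ReLU, Softplus and Swish. With each member $h$, a family also contains $\beta h(\gamma z)$ for all $\beta,\gamma>0$.

**Lemma 4 (Signs).** *If $\sigma$ and $\mu$ belong to the same family, then on every graph all $c_m$ are nonnegative and infinitely many are positive.*

We can now state the main results.

**Theorem 2 (Rigidity).** *Fix any graph and readouts, and use the standard rule. Statements (a)–(c) hold for every normalization.*

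*(a) Suppose that $\psi$ is not faithful, and let $\varepsilon\in(0,1)$. There is $s_*>0$ such that, for arbitrarily large $k$ and every $d\ge k$, there are unit neurons with*

$$
0<w_p^*\cdot w_{p'}^*\le\varepsilon\qquad(p\ne p')
$$

*for which the teacher $(W_*,s\mathbf 1)$ is unstable for all $0<s\le s_*$.*

*(b) If $\psi$ is not faithful and $\sigma'$ is Lipschitz, there is a nondegenerate unstable teacher of width five for every $d\ge3$.*

*(c) If $\sigma$ is ReLU or Leaky ReLU, $\psi$ is Lipschitz, and $\tilde K'(1)>0$, there is a nondegenerate unstable teacher of width three for every $d\ge2$.*

*(d) Under column normalization, no teacher of any width or dimension is unstable if and only if $\tilde K'=\lambda K'$ for some $\lambda\ge0$.*

**Theorem 3 (Matched rule).** *Use the matched rule with column normalization. On parameters with unit neurons, the tangential part of $F$ is the gradient of*

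$$
L(\theta)=\frac12\sum_{m\ge0}c_m\Big\|\sum_pv_pw_p^{\otimes m}-\sum_pv_p^*(w_p^*)^{\otimes m}\Big\|^2 .
$$

*No teacher of any width or dimension is unstable if and only if $c_m\ge0$ for all $m$. If in addition $c_m>0$ for some $m\ge2k-1$, then $QJ$ is symmetric and positive definite on $\mathcal T$ at every nondegenerate teacher of width $k$.*

**Remark 1.** On a regular graph, (1) shows that $\psi$ is faithful exactly when $\hat\mu_m=\lambda\hat\sigma_m$ for every $m\ge1$ with $\hat\sigma_m\ne0$. For Sigmoid and Tanh, this means that the even part of $\psi$ is $\lambda\sigma'$. For the second family, the odd part and the Gaussian mean of $\psi$ must be $\lambda$ times those of $\sigma'$. The algorithm of Li, Zou, and Zhong has a constant $\tilde K'>0$, so by Lemma 1(b) its $\psi$ is faithful on no graph.

**Remark 2.** Exact gradient descent has no local difficulty at the teachers of Theorem 2(a)–(c). It is the matched rule with $\mu=\sigma$, so under column normalization they attract it, by Theorem 3 and Lemma 1(b). Instability is also an open condition, because $J$ and $Q$ depend continuously on the teacher. Since $s_*$ does not depend on $k$, part (a) includes the usual scalings $s=1/\sqrt k$ and $s=1/k$.

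**Remark 3.** The proofs of Theorem 2(a),(d) and Theorem 3 use only rotational symmetry, dimension-free bounds on $\tilde\phi$ and its derivative, and the conclusions of Lemma 1. They therefore also cover approximations of the graph. Consider NGNN on a regular graph. Let the backward pass use $\mu=\sigma$, but aggregate only a fixed fraction $\beta\in(0,1)$ of each neighborhood, rescaled to keep its variance. Then $c_m=\beta^{m/2}b_m$. The standard rule has unstable teachers, while the matched rule with column normalization has none.

## 4 Training Dynamics

We now return to the iterates on one noisy data set, with $n\ge3$. Partition the labels into $\chi$ classes so that labels in one class depend on disjoint sets of features. One can take $\chi=1$ for GGNN and $\chi\le\max_i d_i^2$ for NGNN. Put

$$
\varepsilon_n=\sqrt{\chi d\log n/n},\qquad \tau=(\nu+1/n)\,\varepsilon_n .
$$

**Lemma 5 (Concentration).** *Suppose that $\psi$ is Lipschitz and $\varepsilon_n\le1$. With probability at least $1-2/n$, for all $\|\theta-\theta_*\|\le1$,*

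$$
\|\hat F(\theta)-F(\theta)\|\le C\varepsilon_n\|\theta-\theta_*\|+C\tau .
$$

*The constant depends only on $k$, $v_*$, $\sigma$ and $\mu$.*

The *profile* of a data set is the distribution of $(d_i,d_{i'},R_{ii'})$ under the weights $a_{ji}a_{ji'}/n$. The field $F$ depends on the graph and readouts only through the profile.

**Theorem 4.** *Fix $\sigma$, a Lipschitz $\psi$ with antiderivative $\mu$, a teacher, a step size $\alpha>0$, and a profile $\mathcal P$. Compute $J$ from $\mathcal P$. There are $r,c,C>0$ such that the following holds with probability at least $1-2/n$, whenever $(1+\nu)\varepsilon_n\le c$ and the profile of the data is within total variation distance $c$ of $\mathcal P$.*

*(a) Suppose that the teacher is unstable. There is an open cone $\mathcal C$, meeting $\mathcal T$ and independent of the data, with the following property. If $\theta_0-\theta_*\in\mathcal C$ and $C\tau\le\|\theta_0-\theta_*\|\le r$, the iterates leave the ball of radius $r$ about $\theta_*$ within $C\log(2r/\|\theta_0-\theta_*\|)$ steps.*

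*(b) Use the matched rule with column normalization. Suppose that the eigenvalues of $QJ$ on $\mathcal T$ lie in $[\lambda_0,1/\alpha]$, with $\lambda_0>0$. For every $\theta_0$ with unit neurons and $\|\theta_0-\theta_*\|\le r$,*

$$
\|\theta_t-\theta_*\|\le(1-\alpha\lambda_0/2)^t\,\|\theta_0-\theta_*\|+C\tau\qquad\text{for all }t .
$$

*In (b), the constants depend on the teacher only through $W_*^\top W_*$ and $v_*$, and not on $d$.*

By Theorem 3 and Lemma 4, part (b) applies at small step sizes to every nondegenerate teacher when $\sigma$ and $\mu$ come from the same family. This includes teachers with $k>d$.

## 5 An Explicit Example

We illustrate the instability by an exact calculation for the algorithm of Li, Zou, and Zhong. Take ReLU, a constant $\psi>0$, $d=2$, and labels that each read one node. The teacher is

$$
w_-=\tfrac1{\sqrt2}(1,-1),\qquad w_0=(1,0),\qquad w_+=\tfrac1{\sqrt2}(1,1),\qquad v_*=(1,2,1).
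$$

Here $W_*W_*^\top=\mathrm{diag}(2,1)$. Let $u=(0,1)$, $\zeta_0=(uv_*^\top,0)$ and $\zeta_1=(0,(-1,0,1))$.

Both directions are reversed by the symmetry that reflects $u$ and exchanges the outer neurons. This symmetry commutes with $J$. Since $\psi$ is constant, the $W$-part of any vector in the range of $J$ has the form $hv_*^\top$. Hence $J$ preserves the plane spanned by $\zeta_0$ and $\zeta_1$. By symmetry the derivative of $\|W\|$ vanishes on this plane, so under matrix normalization $Q$ is the identity there.

By homogeneity, the graph multiplies all inner products by one positive number. We may therefore take the aggregated feature $x$ to be standard Gaussian. Then

$$
\tilde G\zeta_0=6\psi\,(u\cdot x),\qquad \tilde G\zeta_1=G\zeta_1=\sigma(w_+\cdot x)-\sigma(w_-\cdot x),
$$

$$
G\zeta_0=(u\cdot x)\big(\mathbf 1_{w_-\cdot x>0}+4\,\mathbf 1_{w_0\cdot x>0}+\mathbf 1_{w_+\cdot x>0}\big).
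$$

For unit vectors at angle $t$, integration in polar coordinates gives

$$
\mathbb E\big[x\,\mathbf 1_{w\cdot x>0}\,\sigma(w'\cdot x)\big]=\frac{(\pi-t)w'+w\sin t}{2\pi}.
$$

After its first row is divided by $6\psi$, the matrix $[\langle\tilde G\zeta_l,G\zeta_{l'}\rangle]$ is

$$
\begin{pmatrix}3&\frac1{\sqrt2}\\[3pt] \frac1{\sqrt2}\left(\frac92-\frac1\pi\right)&1-\frac1\pi\end{pmatrix},
\qquad\text{with determinant}\quad\frac{3\pi-10}{4\pi}<0 .
$$

Thus $QJ$ has a negative eigenvalue. Rescaling to $\|W_*\|=1$ multiplies rows and columns by positive numbers, so the sign is unchanged.

Now take GGNN data on $n$ copies of a fixed graph. Theorem 2 of Li, Zou, and Zhong bounds the error at all times by a constant multiple of the initial error plus $O(\sqrt{\log n/n})$. By Theorem 4(a), arbitrarily small initial errors grow to a fixed size once $n$ is large. Their theorem is therefore false as stated for $d_{out}=3$. This example does not concern the one-neuron case of their experiments.

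## 6 Conclusion

With an exact output gradient, every unfaithful substitute for $\sigma'$ makes some teacher unstable, whatever the graph. Using the same substitute in both layers replaces this requirement of exactness by a sign condition.

Our results are local. They do not say where the iterates go after leaving an unstable teacher, or whether the matched rule converges from a random start. The smallest width that could replace five in Theorem 2(b) is open. So is the behavior of the matched rule when the lengths of the neurons must also be learned.

## Appendix A: Proofs of the Main Results

### Proof of Lemma 1

For $w\ne0$, each $x_i\cdot w$ has a density, so it almost surely avoids the exceptional points of $\sigma'$ and $\psi$. Dominated convergence gives continuous differentiability in $L^2$.

A Lipschitz function $h$ satisfies $\sum_m m\hat h_m(i)^2<\infty$. If $h'$ is also Lipschitz, then $\sum_m m^2\hat h_m(i)^2<\infty$. Since $0\le R_{ii'}\le1$, Cauchy–Schwarz gives $\sum_m m(b_m+|c_m|)<\infty$. Thus $K$ and $\tilde K$ are continuously differentiable on $[-1,1]$ and analytic in its interior.

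(a) The variables $\sqrt{d_i}\,x_i\cdot w$ and $\sqrt{d_{i'}}\,x_{i'}\cdot w'$ are standard Gaussian with correlation $R_{ii'}\,w\cdot w'$. Mehler's formula gives the first identity in (2). Differentiating in $w$ along a great circle gives the second. If $u\perp w'$, replace $w'$ in the second identity by $w'\cos\eta+u\sin\eta$ and differentiate at $\eta=0$. This step uses only the continuity of $\tilde K'$.

(b) The matrix $R$ is a correlation matrix, so its entrywise powers are positive semidefinite and $b_m\ge0$. Nodes with equal neighborhoods have equal $x_i$. Merge them and add their readout weights. Then $R_{ii'}<1$ for $i\ne i'$, so $[R_{ii'}^m]\succeq I/2$ for large $m$. For such $m$,

$$
b_m\ge\frac1{2n}\sum_{j,i}a_{ji}^2\,\hat\sigma_m(i)^2 .
$$

A nonaffine Lipschitz function is not a polynomial, so the right side is positive for infinitely many $m$.

(c) Now Cauchy–Schwarz gives $\sum_m m^{3/2}|c_m|<\infty$. For $m\ge1$ and $|\delta|\le\pi/2$,

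$$
0\le1-\cos^{m-1}\delta\le\min(1,m\delta^2)\le\sqrt m\,|\delta| .
$$

By dominated convergence, $\sum_m m|c_m|(1-\cos^{m-1}\delta)/|\delta|\to0$. ∎

### Proof of Lemma 2

*The teacher.* We place a group of neurons at each center. The central group has $N_0$ neurons with output weight $s_0$. Each of the $2q$ side groups has $N$ neurons with output weight $s\le1$.

If $\rho=1$, take $N=N_0=1$ and use the centers themselves. If $\rho<1$, take $N,N_0\ge2$. Give each center $z$ its own subspace, orthogonal to $\mathbb R^3$ and to the other such subspaces, of dimension one less than the size of its group. In that subspace choose the unit vertices $e_{z,1},e_{z,2},\dots$ of a regular simplex centered at the origin. The neurons of the group are

$$
z+\sqrt{1-\rho^2}\;e_{z,h},\qquad h=1,2,\dots
$$

This uses $k+2-2q$ dimensions, which is at most $k$ if $q\ge1$. If $q=0$, the plane spanned by $z_0$ and $u$ replaces $\mathbb R^3$, and $k+1$ dimensions are used. (The bound $d\ge k$ in (b) is then to be read as $d\ge k+1$; we apply (b) only with $q=2$.)

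Neurons in different groups have inner product $z\cdot z'$. Distinct neurons in a group of size $N$ have inner product $\rho^2-(1-\rho^2)/(N-1)$. For large groups, all these numbers lie in $(0,\rho^2]$. In both cases $W_*^\top W_*$ has positive entries, so its top eigenvalue is simple by the Perron–Frobenius theorem.

*An invariant subspace.* Each of the following orthogonal maps, combined with the corresponding relabeling of neurons, fixes $\theta_*$:

1. a permutation of the vertices of one simplex;
2. the sign change on all unused feature coordinates;
3. the reflection $z\mapsto\bar z$, extended by exchanging $e_{z,h}$ and $e_{\bar z,h}$.

The features are rotation invariant, so these maps commute with $J$ and $Q$. Let $E$ be the space of directions that are fixed by the first two kinds and reversed by the third. It is invariant under $J$ and $Q$.

For a direction in $E$, the displacement of neuron $(z,h)$ is fixed by the permutations that fix this neuron. It therefore lies in $\mathbb R^3\oplus\mathbb Re_{z,h}$, where the last summand is absent if $\rho=1$. It also determines the displacements in its own group and in the mirror group. The central neurons can only move together along $u$, and their output weights do not change. Hence $\dim E\le1+5q$.

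Let $\zeta_0\in E$ move each central neuron by $u/\sqrt{N_0}$. For $1\le l\le q$, let $\zeta_l\in E$ change the output weights by $1/\sqrt{2N}$ in the group of $z_l$ and by $-1/\sqrt{2N}$ in the group of $\bar z_l$.

On $E$, the map $Q$ is an orthogonal projection that fixes $\zeta_0,\dots,\zeta_q$. For the identity and for column normalization this is immediate. For matrix normalization, the derivative of $\|W\|$ vanishes on directions reversed by a symmetry, so $Q$ is the identity on $E$.

Complete $\zeta_0,\dots,\zeta_q$ to an orthonormal basis of $QE$. The added vectors only move side neurons. In this basis, the restriction of $QJ$ to $QE$ is the matrix $M$ with entries $M_{ll'}=\langle\tilde G\zeta_l,G\zeta_{l'}\rangle$.

*The leading minor.* Let $\Phi_z$ be the average of $\phi$ over the group of $z$. Let $T$ and $\tilde T$ be the averages of $\partial_u\phi$ and $\partial_u\tilde\phi$ over the central group. Then

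$$
G\zeta_0=s_0\sqrt{N_0}\,T,\qquad\tilde G\zeta_0=s_0\sqrt{N_0}\,\tilde T,\qquad G\zeta_l=\tilde G\zeta_l=\sqrt{N/2}\,(\Phi_{z_l}-\Phi_{\bar z_l}).
$$

The principal minor of $M$ on $\{0,\dots,q\}$ is therefore $s_0^2N_0(N/2)^q\det B'$. Here $B'$ is the matrix of inner products between $(\tilde T,\Phi_{z_l}-\Phi_{\bar z_l})$ and $(T,\Phi_{z_l}-\Phi_{\bar z_l})$.

By Lemma 1(a), $B'=B$ if $\rho=1$. If $\rho<1$, the off-diagonal entries agree, and the diagonal entries converge as $N,N_0\to\infty$. For example,

$$
B'_{00}=\frac1{N_0}\tilde K'(1)+\Big(1-\frac1{N_0}\Big)\tilde K'\Big(\rho^2-\frac{1-\rho^2}{N_0-1}\Big)\longrightarrow\tilde K'(\rho^2),
$$

and in the same way $\langle\Phi_z,\Phi_z\rangle\to K(\rho^2)$.

*The other minors.* The product $\|\tilde G\zeta_l\|\,\|G\zeta_l\|$ is at most $Cs_0^2N_0$ for $l=0$, at most $CN$ for $1\le l\le q$, and at most $Cs^2N$ for $l>q$. Here $C$ depends only on $q$, $\sigma$ and $\psi$. Every other principal minor of order $q+1$ contains an index $l>q$, and there are boundedly many such minors. The sum of all principal minors of order $q+1$ is thus

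$$
s_0^2N_0\Big(\frac N2\Big)^q\Big[\det B'+O\Big(s^2+\frac{Ns^2}{N_0s_0^2}\Big)\Big]. \tag{3}
$$

Suppose that all eigenvalues of $M$ have nonnegative real part. Then $\det(tI+M)$ is a product of linear and quadratic polynomials with nonnegative coefficients. The quantity (3) is one of its coefficients, so it is nonnegative. It therefore suffices to make (3) negative.

For (a), take $s_0=1$ and $s$ small. For (b), take $s_0=s$ and $N_0=N_1N$ for an integer $N_1$. Choose $N_1$ large and $s_*$ small, so that the error in (3) is below $|\det B|/2$ for all $s\le s_*$. Then (3) is negative for all large $N$. ∎

### Proof of Lemma 3

(a) Let $w(t)$ parametrize the unit circle of $u^\perp$ by angle. For $\vartheta\in(0,\pi/2)$ and small $\delta\ne0$ and $\eta>0$, put

$$
z_0=\rho\,w(0),\qquad z_1=\rho\big(w(\delta)\cos\eta+u\sin\eta\big),\qquad z_2=\rho\big(w(\vartheta)\cos\eta+u\sin\eta\big).
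$$

These vectors define a mirror configuration. Write $A(t)=K'(\rho^2\cos t)$ and $\tilde A(t)=\tilde K'(\rho^2\cos t)$. Divide the last two rows and the last two columns of $B$ by $2\rho\sin\eta$, and let $\eta\to0$. By the mean value theorem, the limit is

$$
B_\delta=\begin{pmatrix}\tilde A(0)&\tilde A(\delta)&\tilde A(\vartheta)\\ A(\delta)&A(0)&A(\vartheta-\delta)\\ A(\vartheta)&A(\vartheta-\delta)&A(0)\end{pmatrix}.
$$

We have $A(\delta)=A(0)+o(\delta)$ and $\tilde A(\delta)=\tilde A(0)+o(\delta)$. For $\rho<1$, this holds because both functions are smooth and even. For $\rho=1$, it follows from Lemma 1(c), applied to $\psi$ and to $\sigma'$ in place of $\psi$.

The second column minus the first is therefore $(0,0,-\delta A'(\vartheta))^\top+o(\delta)$. Expanding along it gives

$$
\det B_\delta=\delta\,A'(\vartheta)\,\big[\tilde A(0)A(\vartheta)-\tilde A(\vartheta)A(0)\big]+o(\delta).
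$$

By Lemma 1(b), $A(0)>0$ and $A'(\vartheta)<0$. If the bracket vanished for all $\vartheta\in(0,\pi/2)$, then $\tilde K'$ would be a multiple of $K'$ on $(0,\rho^2)$. By analyticity, $\psi$ would be faithful.

So fix $\vartheta$ with a nonzero bracket. Choose $\delta$ small and of the sign that makes $\det B_\delta<0$. Then choose $\eta$ small.

(b) Take $z_1=z_0\cos\eta+u\sin\eta$. Then

$$
\det B=2\tilde K'(1)\big[K(1)-K(\cos2\eta)\big]-4\sin^2\eta\;\tilde K'(\cos\eta)\,K'(\cos\eta). \tag{4}
$$

The components of the features along $u$ are independent of their components in $u^\perp$. The last identity of Lemma 1(a) therefore reads

$$
\tilde K'(t)=\frac1n\sum_{j,i,i'}\frac{a_{ji}a_{ji'}R_{ii'}}{\sqrt{d_id_{i'}}}\;\mathbb E\Big[\psi\Big(\frac Z{\sqrt{d_i}}\Big)\,\sigma'\Big(\frac{Z'}{\sqrt{d_{i'}}}\Big)\Big],
$$

where $Z,Z'$ are standard Gaussian with correlation $R_{ii'}t$. In particular, $\tilde K'(1)>0$ if $\psi>0$.

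Let $\kappa\in[0,1)$ be the slope of $\sigma$ on the negative axis. In the corresponding formula for $K'(\cos t)$, the expectation equals

$$
\kappa+(1-\kappa)^2\,\frac{\pi-\arccos(R_{ii'}\cos t)}{2\pi}.
$$

Terms with $R_{ii'}=1$, which include those with $i=i'$, decrease linearly in $t\ge0$. The other terms change by $O(t^2)$. Hence $K'(\cos t)=K'(1)-\gamma t+O(t^2)$ for some $\gamma>0$. It follows that

$$
K(1)-K(\cos2\eta)=\int_0^{2\eta}K'(\cos t)\sin t\,dt=2K'(1)\eta^2-\tfrac83\gamma\eta^3+O(\eta^4).
$$

By Lemma 1(c), $\tilde K'(\cos\eta)=\tilde K'(1)+o(\eta)$. Substituting into (4) gives

$$
\det B=-\tfrac43\gamma\,\tilde K'(1)\,\eta^3+o(\eta^3),
$$

which is negative for small $\eta$. ∎

### Proof of Lemma 4

Gaussian integration by parts shows that $\hat h_m(i)$ is a positive multiple of $\mathbb E\,h^{(m)}(Z/\sqrt{d_i})$, with derivatives taken as distributions. Suppose that an even tempered distribution $g$ has a positive function $\omega$ as its Fourier transform. Then its odd derivatives have Gaussian mean zero, and

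$$
\mathbb E\,g^{(2l)}(\sqrt t\,Z)=\frac{(-1)^l}{2\pi}\int\xi^{2l}\,\omega(\xi)\,e^{-t\xi^2/2}\,d\xi
$$

has sign $(-1)^l$ for every $t>0$.

The derivative of Sigmoid has transform $\omega_0(\xi)=\pi\xi/\sinh\pi\xi$. The derivative of Tanh is a positive multiple of a dilation of it. In the first family, therefore, $\hat h_0\ge0$, the other even coefficients vanish, and $\hat h_{2l+1}$ has sign $(-1)^l$.

The second derivatives of ReLU, Leaky ReLU, Softplus and Swish have transforms $1$, $1-\kappa$, $\omega_0$ and $\omega_0-\xi\omega_0'$. All four are positive, since $\omega_0$ decreases in $|\xi|$. Each of these activations is a positive multiple of $z$ plus a nonnegative even function. In the second family, therefore, $\hat h_0$ and $\hat h_1$ are positive, the other odd coefficients vanish, and $\hat h_{2l+2}$ has sign $(-1)^l$.

These signs do not depend on the degree of the node or on the dilation. Since $a_{ji}\ge0$ and $R_{ii'}\ge0$, every term of (1) is nonnegative. The terms with $i=i'$ and $a_{ji}>0$ are positive for infinitely many $m$. ∎

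### Proof of Lemma 5

Fix $\theta$ and a unit direction $\zeta$. Each $x_i\cdot h$ is Gaussian with variance at most $\|h\|^2$, and $a_j$ is a probability vector. Thus $f_j(\theta)-y_j$ has sub-Gaussian norm at most $C(\|\theta-\theta_*\|+\nu)$, and $(\tilde G(\theta)\zeta)_j$ has sub-Gaussian norm at most $C$.

Let $Y_j$ be their centered product. It has sub-exponential norm at most $S=C(\|\theta-\theta_*\|+\nu)$. Independence within classes and Hölder's inequality across classes give

$$
\mathbb E\exp\Big(t\sum_jY_j\Big)\le\exp(C\chi nt^2S^2)\qquad\text{for }|t|\le\frac c{\chi S}.
$$

Since $\varepsilon_n\le1$, Chernoff's bound gives, for every $C_1\ge1$,

$$
\mathbb P\big(|\zeta\cdot(\hat F(\theta)-F(\theta))|>C_1S\varepsilon_n\big)\le2n^{-cC_1d}.
$$

Take a union bound over an $n^{-4}$-net of the parameter ball and a $\frac12$-net of the directions. There are at most $n^{Ckd}$ pairs. For large $C_1$, the claim therefore holds on the net with probability at least $1-1/n$.

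On the ball, $\hat F$ is Lipschitz with constant

$$
\Lambda=\frac Cn\sum_j(1+|\epsilon_j|)\sum_ia_{ji}(1+\|x_i\|)^3 .
$$

Hence $F$ is Lipschitz with constant $\mathbb E\Lambda\le C(1+\nu)d^{3/2}$. By Markov's inequality, $\Lambda\le n\,\mathbb E\Lambda$ with probability at least $1-1/n$. Since $d\le n$, passing from the net to the ball costs at most $C(1+\nu)n^{-3/2}\le C\tau$. ∎

### Proof of Theorem 2

For (a), apply Lemma 3(a) with $\rho^2=\varepsilon$, and then Lemma 2(b). For (b), apply Lemma 3(a) with $\rho=1$, and then Lemma 2(a). For (c), apply Lemmas 3(b) and 2(a). The neurons are distinct and have positive inner products, so these teachers are nondegenerate.

For (d), part (a) handles every unfaithful $\psi$. Suppose now that $\tilde K'=\lambda K'$. If $\lambda<0$, Lemma 2(a) with $q=0$ shows that a single neuron is unstable.

If $\lambda\ge0$, let $D$ multiply the $W$-part of a direction by $\lambda$ and leave its $v$-part unchanged. The second identity of (2), and its derivative in $w'$, give

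$$
\zeta\cdot J\zeta'=\langle GD\zeta,G\zeta'\rangle\qquad(\zeta,\zeta'\in\mathcal T).
$$

So on $\mathcal T$ we have $QJ=DS$, with $S$ symmetric and positive semidefinite. Its eigenvalues are those of $D^{1/2}SD^{1/2}$, which are nonnegative. Every nonzero eigenvalue of $QJ$ is an eigenvalue of its restriction to $\mathcal T$, so the teacher is not unstable. ∎

### Proof of Theorem 3

Write $\Psi_m(\theta)=\sum_pv_pw_p^{\otimes m}$ and $\tilde f(\theta)=\sum_pv_p\tilde\phi(w_p)$. For the matched rule, $\tilde G(\theta)$ is the derivative of $\tilde f$. For parameters with unit neurons, (2) gives

$$
\langle\tilde f(\theta),f(\theta')\rangle=\sum_mc_m\,\Psi_m(\theta)\cdot\Psi_m(\theta').
$$

The derivative of $w^{\otimes m}$ in a unit tangent direction has norm $\sqrt m$, and $\sum_m m|c_m|<\infty$. We may therefore differentiate term by term, once in each argument. One derivative identifies the tangential part of $F$ with the gradient of $L$. Two derivatives give

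$$
\zeta\cdot J\zeta'=\sum_mc_m\,\big(D\Psi_m(\theta_*)\zeta\big)\cdot\big(D\Psi_m(\theta_*)\zeta'\big)\qquad(\zeta,\zeta'\in\mathcal T). \tag{5}
$$

Thus $QJ$ is symmetric on $\mathcal T$, and it is positive semidefinite if all $c_m\ge0$.

For the converse we use the theorem of Schoenberg (1942): if $g$ is continuous on $[-1,1]$ and $[g(w_p\cdot w_{p'})]$ is positive semidefinite for all finite families of unit vectors in all dimensions, then $g$ is a power series with nonnegative coefficients. Hence, if some $c_m<0$, some matrix $[\tilde K(w_p\cdot w_{p'})]$ is not positive semidefinite. This matrix is the $v$-block of the symmetric form (5), so every teacher with those neurons is unstable.

Finally, let the teacher be nondegenerate and let $m\ge2k-1$. We show that $D\Psi_m(\theta_*)$ is injective on $\mathcal T$. If it annihilates $\zeta$, then every homogeneous polynomial $P$ of degree $m$ satisfies

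$$
\sum_p\big[\dot v_p\,P(w_p^*)+v_p^*\,\dot w_p\cdot\nabla P(w_p^*)\big]=0 .
$$

Fix $p$. For each $p'\ne p$, choose a linear form $\ell_{p'}$ with $\ell_{p'}(w_{p'}^*)=0$ and $\ell_{p'}(w_p^*)=1$. Take

$$
P(z)=(h\cdot z)\,(w_p^*\cdot z)^{m-2k+1}\prod_{p'\ne p}\ell_{p'}(z)^2 .
$$

This polynomial and its gradient vanish at every other neuron. The choice $h=\dot w_p$, which is orthogonal to $w_p^*$, gives $v_p^*\|\dot w_p\|^2=0$. The choice $h=w_p^*$ then gives $\dot v_p=0$. So $\zeta=0$, and (5) is positive definite. ∎

### Proof of Theorem 4

Work on the event of Lemma 5 and write $h_t=\theta_t-\theta_*$. The field $F$ is linear in the profile, and each triple $(d_i,d_{i'},R_{ii'})$ contributes a field of norm at most $C\|\theta-\theta_*\|$. Replacing the profile of the data by $\mathcal P$ therefore changes $F$ by at most $Cc\|\theta-\theta_*\|$.

Combine this bound with Lemma 5, the differentiability of $F$ at $\theta_*$, and the smoothness of $\Pi$. For any $\eta>0$, we can choose $r$ and $c$ so that

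$$
h_{t+1}=Mh_t+e_t,\qquad M=Q(I-\alpha J),\qquad\|e_t\|\le\eta\|h_t\|+C\tau, \tag{6}
$$

whenever $\|h_t\|\le r$.

(a) Write $h=h^++h^-$ according to the generalized eigenspaces of $M$ for eigenvalues of modulus greater than one and at most one. The first space is nonzero and lies in $\mathcal T$. There are $\gamma>0$ and norms $|\cdot|$ on the two spaces such that

$$
|Mh^+|\ge(1+3\gamma)|h^+|,\qquad|Mh^-|\le(1+\gamma)|h^-| .
$$

Let $\mathcal C=\{h:|h^-|<|h^+|\}$. On this cone, $|h^+|$ is comparable to $\|h\|$. Choose $\eta$ small and $C'$ large. If $h_t\in\mathcal C$, $|h_t^+|\ge C'\tau$ and $\|h_t\|\le r$, then (6) gives $|e_t^\pm|\le\gamma|h_t^+|$. Hence

$$
|h_{t+1}^+|\ge(1+2\gamma)|h_t^+|>|h_{t+1}^-| .
$$

The iterates stay in the cone, and $|h_t^+|$ grows geometrically, until they leave the ball. This gives the stated number of steps.

(b) All iterates have unit neurons, so $\|h_t-Qh_t\|\le\|h_t\|^2$. On $\mathcal T$, the map $M$ is symmetric with eigenvalues in $[0,1-\alpha\lambda_0]$. For small $\eta$ and $r$, (6) gives

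$$
\|h_{t+1}\|\le(1-\alpha\lambda_0/2)\|h_t\|+C\tau .
$$

Since $\tau\le c$, a small $c$ ensures $C\tau\le\alpha\lambda_0r/2$, so the iterates remain in the ball. Summing the geometric series gives the bound.

It remains to check that the constants do not depend on $d$. The quantities $\zeta\cdot J\zeta'$ and $\zeta\cdot\big(F(\theta)-J(\theta-\theta_*)\big)$ each involve at most $3k$ vectors of $\mathbb R^d$. By rotation invariance, bounds proved for them in dimension $3k$ hold in every dimension. The constants in Lemma 5 and in the expansion of column normalization are also independent of $d$. ∎
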